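\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{float}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Inapproximability of Scheduling a Variable Number of Parallel Machines with a Unit-Time Loading--Unloading Server}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

We study makespan minimisation on \(m\) identical parallel machines that share one server. The server spends one time unit loading each job, and one time unit unloading it as soon as its processing ends. When \(m\) is part of the input, the problem is known to be strongly NP-hard and to have constant-factor approximation algorithms. We prove that in this case it has no polynomial-time approximation scheme unless \(\mathrm P=\mathrm{NP}\). More precisely, it is NP-hard to approximate the optimal makespan within any constant factor below \(31/30\), even if no processing time exceeds twice the number of jobs. Thus, the approximation scheme for identical machines is lost as soon as such a server is added, although every server operation takes a vanishing fraction of the makespan. The proof constructs instances in which the server and the machine capacity together force loadings and unloadings to alternate slot by slot, even when the deadline is relaxed by a constant factor.

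\section{Introduction}
\label{sec:introduction}

A robot that tends a group of machine tools, or a channel that connects a group of berths to the sea, is needed twice by every job: once to bring it in and once to take it out. Both services are often brief compared with the processing between them. One may therefore expect that a planner who accepts a small relative loss in the makespan can resolve all conflicts on the shared resource efficiently. We show that this expectation fails in the simplest model of this kind, unless \(\mathrm P=\mathrm{NP}\).

The model is
\[
        P,S1\mid s_j=t_j=1\mid C_{\max}.
\]
Each of \(n\) jobs holds one of \(m\) identical machines for a loading operation, a processing phase and an unloading operation, which follow one another without waiting. Loading and unloading take one time unit each and are carried out by a single server. Throughout the paper, \(m\) is part of the input.

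Without the server, we obtain problem \(P\,\|\,C_{\max}\), for which Hochbaum and Shmoys \cite{HochbaumShmoys1987} gave a polynomial-time approximation scheme (PTAS). The complexity of models with a server that only loads was investigated by Kravchenko and Werner \cite{KravchenkoWerner1997}, Hall et al.\ \cite{HallPottsSriskandarajah2000} and Brucker et al.\ \cite{Brucker2002}.

Without the machine constraint, that is, for \(m\ge n\), we obtain the coupled-task problem with unit operations and exact delays; see Khatami et al.\ \cite{Khatami2020} for a survey. Its strong NP-hardness follows from the work of Yu et al.\ \cite{YuHoogeveenLenstra2004}, and a \(7/4\)-approximation algorithm is known \cite{AgeevBaburin2007,Bekesi2009}. For coupled tasks with job-dependent operation lengths, Ageev and Kononov \cite{AgeevKononov2007} proved that a ratio of \(2-\varepsilon\) would imply \(\mathrm P=\mathrm{NP}\). Their result does not apply to unit operations.

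Two machines with a loading-unloading server were studied by Jiang et al.\ \cite{Jiang2015} for unit service times, by Hasani and Werner \cite{HasaniWerner2026b} for a common service time, and by Elidrissi et al.\ \cite{Elidrissi2024} for job-dependent service times. The work closest to ours is the paper of Hasani and Werner \cite{HasaniWerner2026a} on the unit-time problem with more than two machines. They proved strong NP-completeness for variable \(m\). For \(n\ge m\ge3\), they also bounded the ratios of List Scheduling and of the Longest Processing Time rule by
\[
        4-\frac3m-\frac{2(m-1)}{mn}
        \qquad\text{and}\qquad
        3-\frac2m+\frac{(m-1)(m-2)}{mn},
\]
respectively. They attribute the difficulty of the problem to the interplay between the machines and the server. However, \(P\,\|\,C_{\max}\) is strongly NP-hard as well, so these results leave open whether the server makes the problem harder to approximate. To our knowledge, no constant ratio greater than one has previously been excluded for the unit-time model.

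This paper answers that question. We prove that, unless \(\mathrm P=\mathrm{NP}\), no polynomial-time algorithm \(\mathcal A\) satisfies
\[
        C_{\max}^{\mathcal A}\le\Bigl(\frac{31}{30}-\varepsilon\Bigr)C^*
\]
for a fixed \(\varepsilon>0\), where \(C^*\) is the optimal makespan. In particular, there is no PTAS. More generally, the same assumption excludes every guarantee
\[
        C_{\max}^{\mathcal A}\le\alpha C^*+\beta e_{\max}+\gamma
        \qquad\text{with}\qquad 30\alpha+26\beta<31,
\]
where \(\alpha\ge1\) and \(\beta,\gamma\ge0\) are constants and \(e_{\max}\) is the largest time for which a job holds a machine.

The obstacle to such a result is that a constant-factor relaxation of the deadline gives the server linearly many additional slots, and a unit operation fits into any one of them. We overcome this in three steps. First, many identical jobs confine the idle slots to a few intervals and force the remaining jobs to line up in chains. Second, the machine capacity forces the fully occupied server to alternate between loading and unloading over a long interval, apart from one subinterval whose length is limited exactly. Third, a parity conflict forces all chains but one to fit into this subinterval, which encodes a numerical matching problem of Yu et al.\ \cite{YuHoogeveenLenstra2004}. Organising server operations by residue classes is an idea taken from \cite{KravchenkoWerner1997,HasaniWerner2026a}. The use of exact delays to turn an exact packing question into a constant gap goes back at least to \cite{AgeevKononov2007}.

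Section~\ref{sec:definition} fixes the notation and proves two facts about the machine load. Section~\ref{sec:construction} describes the instances. Section~\ref{sec:short} builds a short schedule from a numerical matching, and Section~\ref{sec:structure} recovers a matching from any schedule that meets the relaxed deadline. The inapproximability results are derived in Section~\ref{sec:inapproximability}.

\section{Problem Definition and Machine Load}
\label{sec:definition}

We follow the notation of \cite{HasaniWerner2026a}. Job \(J_j\) has an integer processing time \(p_j\ge1\), the execution length \(e_j=p_j+2\) and the offset \(d_j=e_j-1\). If its loading starts at time \(S_j\), then its unloading starts at time
\[
        U_j=S_j+d_j ,
\]
and it holds its machine during \([S_j,U_j+1)\). We specify jobs by their offsets.

It suffices to consider integer starting times. Indeed, once the machine assignment and the orders on the machines and on the server are fixed, every constraint states that a starting time, or a difference of two starting times, is at least some integer. Rounding all starting times down preserves these constraints and does not increase the makespan. We refer to \([t,t+1)\) as slot \(t\), and we call a slot \emph{busy} if the server works in it. From now on, intervals of slots and of other integer quantities contain only integers.

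For an integer \(t\), define the \emph{load}
\[
        h(t)=\bigl|\{j:\ S_j<t\le U_j\}\bigr| .
\]
If all server slots are distinct, then \(h(t+1)-h(t)\) equals \(1\), \(-1\) or \(0\) according as slot \(t\) contains a loading, an unloading or no operation.

\begin{lemma}[Machine feasibility]
\label{lem:feasibility}
Suppose that the \(2n\) slots \(S_j,U_j\) are pairwise distinct. Then the jobs can be assigned to \(m\) machines without overlap if and only if \(h(t)\le m\) for all \(t\).
\end{lemma}

\begin{proof}
Slot \(t\) contains at most one operation, so the number of jobs that hold a machine in this slot is \(\max\{h(t),h(t+1)\}\). A family of intervals can be split into \(m\) families of disjoint intervals if and only if no point lies in more than \(m\) of them.
\end{proof}

We say that job \(J_j\) \emph{spans} the window \([t,t+q)\) if \(S_j<t\) and \(U_j\ge t+q\).

\begin{lemma}[Busy-window identity]
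\label{lem:window}
Consider a feasible schedule in which every offset is at least \(q\). If all slots of \([t,t+q)\) are busy and exactly \(w\) jobs span this window, then
\[
        h(t)+h(t+q)=q+2w .
\]
\end{lemma}

\begin{proof}
No job has both operations in the window. A job unloaded in the window is counted by \(h(t)\) only, and a job loaded in the window is counted by \(h(t+q)\) only. There are \(q\) such jobs in total. A spanning job is counted by both terms, and any other job by neither.
\end{proof}

\section{Construction of the Instances}
\label{sec:construction}

We reduce from the restricted numerical three-dimensional matching problem, denoted by \textsc{RN3DM}.

\begin{theorem}[Yu, Hoogeveen and Lenstra \cite{YuHoogeveenLenstra2004}]
\label{thm:rn3dm}
The following problem is strongly NP-complete. Given positive integers \(v_1,\ldots,v_N\) and an integer \(e\) with \(\sum_jv_j+N(N+1)=Ne\), decide whether there are permutations \(\lambda,\mu\) of \(\{1,\ldots,N\}\) such that \(v_j+\lambda(j)+\mu(j)=e\) for all \(j\).
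\end{theorem}

Put \(c_j=e-v_j\). If some \(c_j\) lies outside \([2,2N]\), the answer is negative. Hence we may assume that
\begin{equation}
\label{eq:input}
        2\le c_j\le2N\quad(j=1,\ldots,N),
        \qquad
        \sum_{j=1}^Nc_j=N(N+1).
\end{equation}
A \emph{matching} is a pair of permutations \(\lambda,\mu\) with \(\lambda(j)+\mu(j)=c_j\) for all \(j\).

Let \(\sigma\ge4N+1\) be an odd integer, to be chosen in Section~\ref{sec:inapproximability}, and set
\[
        K=N+1,\qquad q=5\sigma+2,\qquad m=q+3K .
\]
Note that \(q\) is odd. The instance \(I_\sigma\) has \(m\) machines and the jobs listed in Table~\ref{tab:jobs}. Each link carries a \emph{label}. There are \(N\) links with the labels \(c_1,\ldots,c_N\), and \(2N+1\) links with the label \(1\).

\begin{table}[H]
\centering
\begin{tabular}{llll}
\toprule
Job type & Number of jobs & Offset & Step \(\eta\)\\
\midrule
short filler & \((5q-1)/2-2K\) & \(q\) & --\\
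long filler & \((q+1)/2-2K\) & \(5q\) & --\\
cap & \(2K\) & \(5q-\sigma\) & \(\sigma\)\\
gate & \(2\) & \(3q+\sigma\) & \(\sigma\)\\
link with label \(c\) & \(3K-2\) in total & \(5q+\sigma+1-2c\) & \(\sigma+1-2c\)\\
\bottomrule
\end{tabular}
\caption{The jobs of instance \(I_\sigma\).}
\label{tab:jobs}
\end{table}

Caps, gates and links are called \emph{special} jobs. There are \(3q-4K\) fillers and \(5K\) special jobs, so that
\[
        n=3q+K .
\]
All offsets lie in \([q,6q)\). The step of a link is even and lies in \([2,\sigma-1]\), whereas the step of a gate is odd.

Write a slot as \(t=iq+r\) with \(0\le r<q\). We call \(i\) its \emph{layer} and \(r\) its \emph{column}. The two operations of a filler lie in the same column, one in an even layer and one in an odd layer.

For a gate or a link, the loading operation is called the \emph{tail} and the unloading operation is called the \emph{head}. For a cap, these names are interchanged: the unloading is the tail and the loading is the head. With this convention, the two slots of every special job with step \(\eta\) satisfy
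\begin{equation}
\label{eq:head-tail}
        \text{head}\equiv\text{tail}+q+\eta\pmod{2q}.
\end{equation}

\section{A Short Schedule from a Matching}
\label{sec:short}

\begin{lemma}
\label{lem:yes}
If a matching exists, then \(I_\sigma\) has a feasible schedule with
\[
        C_{\max}\le6q+4K=30\sigma+4N+16 .
\]
\end{lemma}

\begin{proof}
Let \(\lambda,\mu\) be a matching. We construct a schedule in the slots \([-2K,6q+2K)\); a shift by \(2K\) then gives the claim.

\paragraph{Step 1: Special jobs.}
Put
\[
        u=2\sigma+1,\qquad v=3\sigma,\qquad \lambda(0)=\mu(0)=0,
\]
and define the columns
\[
\begin{aligned}
        r_1(j)&=\sigma+1+2\lambda(j), &\quad r_4(j)&=4\sigma-2\mu(j) &\quad&(0\le j\le N),\\
        r_2(j)&=2\sigma+2\lambda(j), & r_3(j)&=3\sigma+1-2\mu(j) &&(1\le j\le N).
\end{aligned}
\]
All these columns are even, while \(u\) and \(v\) are odd. Since \(\sigma>4N\), we have
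\[
        0<r_1(\cdot)<u<r_2(\cdot)<r_3(\cdot)<v<r_4(\cdot)<q-1 .
\]
As \(\lambda\) and \(\mu\) are injective, the columns just defined are pairwise distinct.

For \(j=1,\ldots,N\), load three links with the labels \(1,c_j,1\) in layer \(0\), in the columns \(r_1(j),r_2(j),r_3(j)\), respectively. Because \(c_j=\lambda(j)+\mu(j)\), they are unloaded in layer \(5\), in the columns \(r_2(j),r_3(j),r_4(j)\).

Load one gate in slot \(r_1(0)\), the remaining link with label \(1\) in slot \(u\), and the other gate in slot \(2q+v\). These three jobs are unloaded in the slots \(3q+u\), \(5q+v\) and \(5q+r_4(0)\).

For \(j=0,\ldots,N\), load one cap in slot \(q+r_1(j)\) and one cap in slot \(-2-2\mu(j)\). They are unloaded in the slots \(6q+1+2\lambda(j)\) and \(4q+r_4(j)\). Thus, the caps have \(K\) loadings in distinct slots of \([-2K,-2]\) and \(K\) unloadings in distinct slots of \([6q+1,6q+2K-1]\). The other \(8K\) operations of special jobs lie in \([0,6q)\).

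\paragraph{Step 2: Fillers.}
For \(0\le r<q\), let
\[
        z_r=
        \begin{cases}
        -(-1)^r, & \text{if } u<r\le v,\\
        (-1)^r, & \text{otherwise}.
        \end{cases}
\]
Complete the layers \(0,\ldots,5\) of every column with fillers according to Table~\ref{tab:patterns}. In each row of the table, layer \(2\) contains a loading if \(z_r=1\) and an unloading if \(z_r=-1\).

\begin{table}[H]
\centering
\begin{tabular}{lcclcccccc}
\toprule
 & & & & \multicolumn{6}{c}{Operation in layer}\\
Column \(r\) & Tail & Head & Fillers & 0&1&2&3&4&5\\
\midrule
\(r_1(j)\) & 0 & 1 & \((2,3),(4,5)\) & L&L&L&U&L&U\\
\(u\) & 0 & 3 & \((1,2),(4,5)\) & L&L&U&U&L&U\\
\(r_2(j),\ r_3(j)\) & 0 & 5 & \((1,2),(3,4)\) & L&L&U&L&U&U\\
\(v\) & 2 & 5 & \((0,1),(3,4)\) & L&U&L&L&U&U\\
\(r_4(j)\) & 4 & 5 & \((0,1),(2,3)\) & L&U&L&U&U&U\\
other, \(z_r=1\) & -- & -- & \((0,1),(2,3),(4,5)\) & L&U&L&U&L&U\\
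other, \(z_r=-1\) & -- & -- & \((0,5),(1,2),(3,4)\) & L&L&U&L&U&U\\
\bottomrule
\end{tabular}
\caption{Column patterns. Tails, heads and fillers are given by their layers; L denotes a loading and U an unloading.}
\label{tab:patterns}
\end{table}

Since \(q\) is odd and \(v-u\) is even, we have \(\sum_rz_r=1\). Hence \((q-1)/2\) columns have \(z_r=-1\), and \(2N+1\) of them contain operations of special jobs. The number of long fillers used is therefore
\[
        \frac{q-1}2-(2N+1)=\frac{q+1}2-2K .
\]
Every slot of \([0,6q)\) is used exactly once, so the total number of fillers used is \((6q-8K)/2=3q-4K\). Both numbers agree with Table~\ref{tab:jobs}.

\paragraph{Step 3: Machine load.}
For \(0\le\rho\le q\), put \(D(\rho)=\sum_{r<\rho}z_r\). Let \(f(\rho)=1\) if \(u<\rho\le v\), and let \(f(\rho)=0\) otherwise. Then \(D(q)=1\), and
\[
        D(\rho)\in\{0,1\}\ \text{ if } f(\rho)=0,
        \qquad
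        D(\rho)\in\{-1,0\}\ \text{ if } f(\rho)=1 .
\]
For \(k\in\{1,4\}\), let \(n_k(\rho)\le K\) be the number of columns \(r_k(j)\) smaller than \(\rho\). We have \(h(0)=K\). Summing the entries of Table~\ref{tab:patterns} layer by layer gives
\[
\begin{aligned}
        h(\rho)&=K+\rho &&\le m-1,\\
        h(q+\rho)&=q+K-D(\rho)+2n_1(\rho) &&\le m+1,\\
        h(2q+\rho)&=m-1+D(\rho) &&\le m,\\
        h(3q+\rho)&=m-D(\rho)-2f(\rho) &&\le m,\\
        h(4q+\rho)&=m-1+D(\rho)+2f(\rho)-2n_4(\rho) &&\le m+1,\\
        h(5q+\rho)&=q+K-\rho &&\le m-1 .
\end{aligned}
\]
Outside \([0,6q]\), the load is at most \(K\). Thus, the load exceeds \(m\) by at most one, and only within \([q,2q-1]\cup[4q+1,5q]\).

We remove this excess by moving two short fillers. The columns \(0\) and \(q-1\) both contain the fillers \((0,1),(2,3),(4,5)\), and the slots \(-1\) and \(6q\) are free. Start the filler loaded in slot \(q-1\) in slot \(-1\) instead. This lowers the load by one on \([q,2q-1]\) and raises it by one on \([0,q-1]\). Similarly, start the filler loaded in slot \(4q\) in slot \(5q\) instead. This lowers the load by one on \([4q+1,5q]\) and raises it by one on \([5q+1,6q]\). All server slots remain distinct, and now \(h(t)\le m\) for all \(t\). By Lemma~\ref{lem:feasibility}, the schedule is feasible.
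\end{proof}

\section{Structure of Schedules with a Relaxed Deadline}
\label{sec:structure}

Define
\[
        \rho_k=k\sigma+2\quad(k=0,\ldots,5),
        \qquad
        Z_k=[\rho_k,\rho_{k+1})\quad(k=0,\ldots,4),
\]
so that \(\rho_5=q\). Throughout this section, we fix an arbitrary feasible schedule for \(I_\sigma\) with
\[
        C_{\max}\le6q+\rho_1=31\sigma+14 .
\]
All its operations lie in the slots \([0,6q+\rho_1)\). The columns in
\[
        [\rho_1,q)=Z_1\cup Z_2\cup Z_3\cup Z_4
\]
are called \emph{inner} columns. They have slots in the layers \(0,\ldots,5\) only. Every other column has one additional slot, in layer \(6\).

\subsection{Chain structure}

This subsection uses only the server constraint. For \(k=1,\ldots,5\), let
\[
        W_k=[\rho_k,\,q+\rho_k)\ \cup\ [2q+\rho_k,\,3q+\rho_k)\ \cup\ [4q+\rho_k,\,5q+\rho_k).
\]
For a slot \(t\in[0,6q+\rho_1)\), we have \(-q\le t-\rho_k<6q\). Hence
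\begin{equation}
\label{eq:marked}
        t\in W_k
        \quad\Longleftrightarrow\quad
        (t-\rho_k)\bmod 2q\in[0,q).
\end{equation}
A job is said to have \emph{stage} \(k\) if neither of its operations lies in \(W_k\).

\begin{lemma}[Five stages]
\label{lem:stages}
\leavevmode
\begin{enumerate}
\item[(a)] No filler has a stage. Every special job has exactly one stage, and exactly \(K\) jobs have each stage.
\item[(b)] The tail of a job of stage \(k\) and step \(\eta\) lies in an even layer and in a column \(a\in Z_{k-1}\). If \(k\le4\), its head lies in an odd layer and in the column \(a+\eta\in Z_k\). If \(k=5\), its head does not lie in an inner column.
\item[(c)] All slots of layer \(3\), and all six slots of every inner column, are busy.
\end{enumerate}
\end{lemma}

\begin{proof}
The offset of a filler is congruent to \(q\) modulo \(2q\). By \eqref{eq:marked}, exactly one of its operations lies in \(W_k\), for every \(k\).

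Consider a special job with tail slot \(t\) and step \(\eta\le\sigma\). By \eqref{eq:head-tail} and \eqref{eq:marked}, it has stage \(k\) if and only if
\[
        (t-\rho_k)\bmod2q\in[q,2q)
        \qquad\text{and}\qquad
        (t+\eta-\rho_k)\bmod2q\in[0,q).
\]
This is equivalent to \((t-\rho_k)\bmod 2q\in[2q-\eta,2q)\). With \(a=t\bmod2q\), the condition reads
\[
        \rho_k-\eta\le a<\rho_k .
\]
It implies \(a\in Z_{k-1}\subseteq[0,q)\). Thus, the tail lies in an even layer and in column \(a\), and the job has at most one stage. The head is congruent to \(q+a+\eta\) modulo \(2q\), where \(\rho_k\le a+\eta<\rho_k+\sigma\). For \(k\le4\), it lies in an odd layer and in column \(a+\eta\in Z_k\). For \(k=5\), its column is \(a+\eta-q<\sigma<\rho_1\). This proves (b).

The set \(W_k\) contains \(3q\) slots, and there are \(3q+K\) jobs. Therefore, at least \(K\) jobs have stage \(k\). Since there are five stages and only \(5K\) special jobs, statement (a) follows.

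By (a), exactly \(3q\) jobs have an operation in \(W_k\), so all slots of \(W_k\) are busy. The set \(W_5\) consists of the layers \(1,3,5\), and \(W_1\) contains the slots of the inner columns in the layers \(0,2,4\). This proves (c).
\end{proof}

\begin{lemma}[Layers of the special jobs]
\label{lem:layers}
The jobs of stages \(1\) and \(5\) are exactly the caps. A cap of stage \(1\) has its head in layer \(1\), and a cap of stage \(5\) has its tail in layer \(4\). A link has its tail in layer \(0\) and its head in layer \(5\). A gate has its tail and head either in the layers \(0\) and \(3\), or in the layers \(2\) and \(5\).
\end{lemma}

\begin{proof}
The tail of a cap is its unloading, so it lies in \([5q-\sigma,6q+\rho_1)\). Its layer is even by Lemma~\ref{lem:stages}(b). If the layer is \(4\), the column is at least \(q-\sigma=\rho_4\), and the stage is \(5\). If the layer is \(6\), the column \(a\) is smaller than \(\rho_1\), and the stage is \(1\); the head is then the slot \(q+a+\sigma\), which lies in layer \(1\). The \(2K\) caps thus exhaust the stages \(1\) and \(5\).

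Consequently, links and gates have the stages \(2,3,4\). If such a job has its tail in the even layer \(i\), then Lemma~\ref{lem:stages}(b) shows that its head lies in layer \(i+5\) for a link and in layer \(i+3\) for a gate. No operation lies beyond layer \(6\), which gives the remaining claims.
\end{proof}

An inner column has three busy slots in even layers and three in odd layers, and each filler in the column takes one slot of each kind. By Lemma~\ref{lem:stages}(b), the column therefore contains equally many tails and heads. If the column belongs to \(Z_k\), then its heads have stage \(k\) and its tails have stage \(k+1\). In every inner column, pair the heads with the tails arbitrarily.

This partitions the special jobs into \(K\) \emph{chains}, each containing one job of every stage. A chain has four \emph{junction columns} \(r_k\in Z_k\), \(k=1,\ldots,4\), where \(r_k\) contains the head of its \(k\)th job and the tail of its \((k+1)\)st job. Moreover,
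\begin{equation}
\label{eq:steps}
        r_k-r_{k-1}\ \text{ is the step of the \(k\)th job of the chain},
        \qquad k=2,3,4 .
\end{equation}

\subsection{Alternation of the server}

We now bring in the machine constraint. A gate is \emph{early} if its tail lies in layer \(0\), and \emph{late} if its tail lies in layer \(2\).

\begin{lemma}[Alternation]
\label{lem:alternation}
One gate is early and one is late. Let \(u\) be the column of the head of the early gate, and let \(v\) be the column of the tail of the late gate. Then
\[
        \rho_2\le u\le v<\rho_4 .
\]
Furthermore, there is \(\pi\in\{0,1\}\) such that, for every inner column \(r\notin[u,v]\),
\[
        \text{slot \(2q+r\) contains a loading}
        \quad\Longleftrightarrow\quad
        r\equiv\pi\pmod2 .
\]
\end{lemma}

\begin{proof}
Let \(\rho_1\le\rho\le q\). By Lemma~\ref{lem:stages}(c), all slots of the window \([2q+\rho,3q+\rho)\) are busy. A short filler cannot span this window. A long filler, a cap or a link has an offset of at least \(5q-\sigma\). It is therefore loaded before slot \(q+\rho_1+\sigma<2q\) and unloaded after slot \(4q\), so it spans the window. The number of these jobs is
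\[
        \Bigl(\frac{q+1}2-2K\Bigr)+2K+(3K-2)=\frac{q-3}2+3K .
\]
Let \(\kappa(\rho)\) be the number of gates that span the window. Lemma~\ref{lem:window} gives
\begin{equation}
\label{eq:two-loads}
        h(2q+\rho)+h(3q+\rho)=2m-3+2\kappa(\rho).
\end{equation}
Both loads are at most \(m\), and hence \(\kappa(\rho)\le1\).

An early gate with its head in column \(b\) spans the window if and only if \(\rho\le b\). A late gate with its tail in column \(a\) spans it if and only if \(\rho>a\). Two early gates would give \(\kappa(\rho_1)=2\), and two late gates would give \(\kappa(q)=2\). Thus, there is one gate of each kind. Since gates have the stages \(2,3,4\), we have \(u\ge\rho_2\) and \(v<\rho_4\). If \(u>v\), then \(\kappa(u)=2\); therefore, \(u\le v\).

Now let \(r\) be an inner column outside \([u,v]\). Then \(\kappa(r)=\kappa(r+1)=1\), so the right-hand side of \eqref{eq:two-loads} equals \(2m-1\) for \(\rho=r\) and for \(\rho=r+1\). It follows that
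\[
        h(2q+r),\ h(2q+r+1)\in\{m-1,m\}.
\]
Hence the busy slot \(2q+r\) contains a loading if \(h(2q+r)=m-1\), and an unloading if \(h(2q+r)=m\). Finally, the load changes by \(\pm1\) in every slot of \([2q+\rho_1,3q)\), including the slots in the columns of \([u,v]\). The parity of \(h(2q+r)-r\) is therefore the same for all inner columns \(r\). This proves the last claim.
\end{proof}

\begin{lemma}[Parity of the junctions]
\label{lem:parity}
The junction columns of every chain satisfy
\[
        r_1\equiv r_4\equiv\pi\pmod2 .
\]
If \(k\in\{2,3\}\) and \(r_k\equiv\pi\pmod2\), then \(r_k\in[u,v]\).
\end{lemma}

\begin{proof}
Let \(r\) be a junction column outside \([u,v]\). It contains neither the head of the early gate nor the tail of the late gate. By Lemma~\ref{lem:layers}, the special jobs occupy exactly the following layers of this column:
\[
        \{0,1\}\ \text{ if } r\in Z_1,
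        \qquad
        \{0,5\}\ \text{ if } r\in Z_2\cup Z_3,
        \qquad
        \{4,5\}\ \text{ if } r\in Z_4 .
\]
The other four slots are busy, so they belong to fillers. These fillers are short, because a long filler in an inner column needs both layer \(0\) and layer \(5\). In the three cases, their layers must be
\[
        (2,3),(4,5);\qquad (1,2),(3,4);\qquad (0,1),(2,3),
\]
respectively. Thus, slot \(2q+r\) contains a loading if \(r\in Z_1\cup Z_4\), and an unloading if \(r\in Z_2\cup Z_3\). Since \([u,v]\subseteq Z_2\cup Z_3\), both statements follow from Lemma~\ref{lem:alternation}.
\end{proof}

\subsection{Recovering a matching}

\begin{lemma}
\label{lem:no}
If \(I_\sigma\) has a feasible schedule with \(C_{\max}\le31\sigma+14\), then a matching exists.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:parity} and \eqref{eq:steps}, the steps of the three middle jobs of any chain have an even sum. Links have even steps and gates have odd steps. Hence the two gates belong to the same chain.

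Consider this chain first. Its junction columns increase and \(u\le v\), so the early gate precedes the late gate. Either they are consecutive and \(u=v\), or exactly one link lies between them and \(v-u\) is its step. In both cases,
\begin{equation}
\label{eq:width}
        v-u\le\sigma-1,
\end{equation}
and \(v-u\) is even. The difference \(u-r_1\) is the step of the early gate, possibly increased by the step of one link, so it is odd. Thus, neither \(u\) nor \(v\) is congruent to \(\pi\) modulo \(2\).

In each of the other \(N\) chains, the three middle jobs are links. All four junction columns of such a chain are therefore congruent to \(\pi\), and Lemma~\ref{lem:parity} places \(r_2\) and \(r_3\) in \([u,v]\). Consequently, there are positive integers \(x\) and \(y\) with
\[
        r_2=u+2x-1,\qquad r_3=v-2y+1 .
\]
Let \(c\) be the label of the third job of the chain. By \eqref{eq:steps} and \eqref{eq:width},
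\[
        \sigma+1-2c=r_3-r_2=(v-u)+2-2(x+y)\le\sigma+1-2(x+y),
\]
that is,
\[
        c\ge x+y\ge2 .
\]
Hence the third jobs of these \(N\) chains are exactly the links with the labels \(c_1,\ldots,c_N\). Let \(x_j\) and \(y_j\) be the numbers obtained from the chain of the \(j\)th of these links.

The \(N\) links are loaded in distinct slots of layer \(0\) and unloaded in distinct slots of layer \(5\). Therefore, \(x_1,\ldots,x_N\) are distinct positive integers, and so are \(y_1,\ldots,y_N\). Using \eqref{eq:input}, we obtain
\[
        N(N+1)=\sum_{j=1}^Nc_j\ \ge\ \sum_{j=1}^Nx_j+\sum_{j=1}^Ny_j\ \ge\ N(N+1).
\]
Equality holds throughout. Thus, \(j\mapsto x_j\) and \(j\mapsto y_j\) are permutations of \(\{1,\ldots,N\}\), and \(x_j+y_j=c_j\) for all \(j\).
\end{proof}

\section{Inapproximability of the Variable-Machine Problem}
\label{sec:inapproximability}

\begin{theorem}
\label{thm:main}
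Let \(\alpha\ge1\) and \(\beta,\gamma\ge0\) be constants with \(30\alpha+26\beta<31\). Unless \(\mathrm P=\mathrm{NP}\), no polynomial-time algorithm \(\mathcal A\) for problem
\[
        P,S1\mid s_j=t_j=1\mid C_{\max},
\]
with \(m\) part of the input, satisfies
\[
        C_{\max}^{\mathcal A}\le\alpha C^*+\beta e_{\max}+\gamma
\]
on all instances. This remains true for instances with \(p_j\le2n\) for all \(j\).
\end{theorem}

\begin{proof}
Suppose that such an algorithm exists, and consider an instance of \textsc{RN3DM} that satisfies \eqref{eq:input}. Since \(31-30\alpha-26\beta\) is a positive constant, there is an even integer \(\theta\ge4\), depending only on \(\alpha,\beta,\gamma\), such that \(\sigma=\theta N+1\) satisfies
\[
        (31-30\alpha-26\beta)\,\sigma\ge\alpha(4N+16)+10\beta+\gamma
\]
for all \(N\ge1\). The instance \(I_\sigma\) has \(O(N)\) jobs and can be constructed in polynomial time. It satisfies \(p_j<6q<2n\) for all \(j\), and
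\[
        e_{\max}=5q+\sigma=26\sigma+10 .
\]

Apply \(\mathcal A\) to \(I_\sigma\). If a matching exists, Lemma~\ref{lem:yes} gives
\[
        C_{\max}^{\mathcal A}
        \le\alpha(30\sigma+4N+16)+\beta(26\sigma+10)+\gamma
        \le31\sigma .
\]
If no matching exists, Lemma~\ref{lem:no} gives \(C_{\max}^{\mathcal A}>31\sigma+14\). Hence \textsc{RN3DM} can be decided in polynomial time, and Theorem~\ref{thm:rn3dm} yields \(\mathrm P=\mathrm{NP}\).
\end{proof}

\begin{corollary}
\label{cor:no-ptas}
Let \(s\ge1\) be a fixed integer, and let \(m\) be part of the input. Unless \(\mathrm P=\mathrm{NP}\), problem \(P,S1\mid s_j=t_j=s\mid C_{\max}\) has no polynomial-time or pseudo-polynomial-time algorithm with a constant approximation ratio below \(31/30\). In particular, it has no PTAS.
\end{corollary}

\begin{proof}
For \(s=1\), take \(\beta=\gamma=0\) in Theorem~\ref{thm:main}. A pseudo-polynomial algorithm runs in polynomial time when \(p_j\le2n\) for all \(j\). For general \(s\), multiply all times of a unit-time instance by \(s\). A schedule for the scaled instance is converted back by dividing the starting times by \(s\) and rounding them down, as in Section~\ref{sec:definition}. Thus, the optimal makespan is multiplied by exactly \(s\), and approximation ratios are preserved.
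\end{proof}

\begin{remark}
Theorem~\ref{thm:main} also restricts asymptotic guarantees. Suppose that \(\mathrm P\ne\mathrm{NP}\) and that, for a constant \(\beta\) and every \(\varepsilon>0\), some polynomial-time algorithm achieves \((1+\varepsilon)C^*+\beta e_{\max}+\gamma(\varepsilon)\). Then \(\beta\ge1/26\).
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We have shown that, for a variable number of machines, problem \(P,S1\mid s_j=t_j=1\mid C_{\max}\) cannot be approximated in polynomial time within any constant factor below \(31/30\), unless \(\mathrm P=\mathrm{NP}\). Combined with the bounds of Hasani and Werner \cite{HasaniWerner2026a}, this settles its approximability in qualitative terms: a constant ratio is attainable, but an approximation scheme is not. The unit-time server therefore makes the problem strictly harder to approximate than \(P\,\|\,C_{\max}\).

The proof also identifies how the two resources interact. The server constraint alone arranges the special jobs in chains and keeps a long interval free of idle slots. The machine constraint then determines, outside one subinterval, which slots of that interval are used for loading and which for unloading. This parity condition is what survives the relaxation of the deadline.

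We do not claim that \(31/30\) is the exact approximation threshold, and determining that threshold is a natural next problem. Our instances have about \(n/3\) machines, and Lemma~\ref{lem:alternation} depends on their exact number. The reduction thus says nothing about a fixed number of machines, or about the coupled-task case \(m\ge n\). It also relies on loadings and unloadings competing for the same slots, so the model with separate loading and unloading servers would require a different argument.

\end{document}
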